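\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\dr}{\mathsf{D}}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\lmax}{\bar{\lambda}}

\title{\LARGE \bf Asynchronous Distributed Learning with\\ Local Zooming and Two Bits per Coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}

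\begin{document}
\maketitle

\begin{abstract}
We study whether agents that adjust their quantizers locally, and exchange packets of fixed length, can learn as fast as agents that exchange real numbers.
We first design a zooming rule that sends two bits per coordinate, side information included, and uses no preset schedule, voting, or bound on the initial error. Links fire at random, independently over time, and deliveries are acknowledged.
We then prove that the rule preserves the rate certified by a smooth Lyapunov function, for a general class of locally coupled iterations. The loss is a (large) factor that depends only on the smoothness of that function and on the ratio of the firing probabilities.
Applied to ADMM, the rule converges almost surely to an exact solution of any convex problem with a KKT point.
For smooth and strongly convex costs, equal firing probabilities and a tuned penalty, each link carries $O(\sqrt{\kappa/\gamma}\log(1/\epsilon))$ packets, where $\kappa$ is the condition number and $\gamma$ the spectral gap. This is the optimal order for black-box methods with real-valued messages.
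Finally, we treat stochastic gradients with bounded noise, and show that the rule becomes exponentially slower if links ignore the levels of adjacent links.
\end{abstract}

\section{Introduction}\label{sec:intro}
Agents that train a model over a peer-to-peer network communicate through digital links, so their messages must be quantized. Rounding to a fixed grid generally leaves a residual error. The classical remedy is \textit{zooming}, in which the quantization level follows the size of the signal \cite{jayant,brockett}. In a network, this raises the question of who chooses the level.

One answer is to fix a common, decreasing schedule in advance. This yields convergence with very few bits \cite{li,magnusson,michelusi,yao}, but to obtain a linear rate the schedule must be tuned to the rate of the algorithm. A second answer is to agree on each change of level by a network-wide vote \cite{rikos,framing}, which requires synchronization and a bound on the diameter. Compressors with bounded relative error \cite{koloskova,kovalev} avoid the question, but they transmit real scalars and have no finite alphabet (see \cite{michelusi}).

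Bastianello, Rikos and Johansson \cite{source} proposed a third answer. They use the asynchronous ADMM of \cite{radmm} as a quantized coordination scheme, and let each agent refine its quantizer on its own. Their messages, however, grow longer as the grid shrinks, and their result on zooming is asymptotic, with no rate. For averaging, Carli, Bullo and Zampieri \cite{carli} had analyzed local zooming with a finite alphabet, under a condition that makes the alphabet grow with the size and the mixing time of the network.

These works leave open whether local zooming, with an alphabet that does not depend on the network or on the costs, can keep the convergence rate of the unquantized algorithm. The obstacle is saturation. A link that has been quiet zooms in, and it may then be reached by a large signal from a distant part of the network. Asynchrony makes this worse, since the link may be idle while its neighbors zoom out.

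In this paper we answer the question positively, for undirected networks with randomly firing, acknowledged links. Our contributions are the following.
\begin{enumerate}
\item We propose a local zooming rule that sends $2n$ bits per packet in dimension $n$. A link zooms out when its own signal is large, and also when its level is far below those of adjacent links. We prove that, although links saturate, the quantization error obeys a mean-square bound that does not depend on the network (Lemma~\ref{lem:gain}).

\item We deduce that every locally coupled iteration with a suitable smooth Lyapunov function keeps its certified rate, linear or sublinear, up to a factor independent of the network, the dimension and the rate itself (Theorem~\ref{th:general}).

\item For ADMM, we obtain exact convergence on convex problems with a KKT point. For smooth and strongly convex costs, equal firing probabilities and a tuned penalty, we obtain the accelerated rate that is optimal with real-valued messages \cite{scaman} (Theorem~\ref{th:admm}). We also cover stochastic gradients with bounded noise, and averaging in nearly linear time with two-bit packets.

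\item We show that removing the comparison with adjacent links turns a polynomial convergence time into an exponential one on a nonsmooth example (Proposition~\ref{pr:slow}).
\end{enumerate}

\section{Problem Formulation}\label{sec:problem}
We consider $N\ge2$ agents that cooperate to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ \sum_{i=1}^N f_i(x),
\end{equation}
where only agent $i$ has access to $f_i$. We write $|\cdot|$ for the Euclidean norm, both on $\R^n$ and on stacked vectors in $\R^{nN}$.

\begin{assumption}[Network]\label{as:network}
The graph is undirected and connected. The matrix $W$ is symmetric and stochastic, and for $i\ne j$ we have $W_{ij}>0$ exactly when $i,j$ are neighbors. Agent $i$ knows row $i$ of $W$.
\end{assumption}

We set $\gamma=(1-\lambda_2(W))/2\in(0,1]$, where $\lambda_2$ is the second largest eigenvalue.

\begin{assumption}[Costs]\label{as:costs}
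Each $f_i$ is closed, proper and convex. There is a KKT point, that is, a point $x^*$ with $0\in\sum_i\partial f_i(x^*)$.
\end{assumption}

This allows for nonsmooth costs and private constraints. We call the costs \textit{regular} if each $f_i$ is $\lmin$-strongly convex and $\lmax$-smooth, and we then write $\kappa=\lmax/\lmin$.

\begin{assumption}[Links]\label{as:links}
At each time $k$, the directed link $e$ \textit{fires} with probability $p_e>0$. Firings are independent of the past and of the data, and may be arbitrarily correlated across links. A link that fires delivers one packet, and the sender knows whether it was delivered.
\end{assumption}

For example, a link may fire when both endpoints are active and the packet is not lost. We define
$$
p=\min_e p_e,\qquad \vartheta=\max_e p_e/p .
$$
Agents compute with real numbers; only their messages are constrained. The design has three objectives:
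\begin{enumerate}
\item \textit{Fixed packets}: a packet has $2n$ bits, and no norm or exponent is sent separately.
\item \textit{Local zooming}: levels are chosen without knowing $N$, $\gamma$, $\kappa$, the initial error, or the time $k$.
\item \textit{Asynchrony}: no agent waits for a neighbor.
\end{enumerate}

\section{Algorithm Design}\label{sec:design}
We first describe the class of iterations to be quantized, and then the quantizer.

\subsection{Locally coupled iterations}\label{subsec:iterations}
Let $\A$ be a finite set of \textit{blocks}. Block $e$ has a state $z_e\in\R^n$ and a weight $\omega_e>0$. For arrays of vectors or scalars indexed by $\A$ we use the norm $\norm{z}^2=\sum_e\omega_e|z_e|^2$ and the associated inner product. The unquantized iteration is
\begin{equation}\label{eq:ideal}
z_{e,k+1}=z_{e,k}+\alpha\,\xi_{e,k}F_e(z_k),
\end{equation}
where $\xi_{e,k}\in\{0,1\}$ indicates whether block $e$ fires.

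\begin{assumption}[Local coupling]\label{as:local}
There is a nonnegative matrix $P$, with $\sum_fP_{ef}\le1$ for all $e$ and $\sum_e\omega_eP_{ef}\le\omega_f$ for all $f$, such that
$$
|F_e(z)-F_e(z')|\le\sum_{f}P_{ef}\,|z_f-z'_f|\qquad\forall e,z,z'.
$$
\end{assumption}

\smallskip
\textit{ADMM.} The main example is a weighted version of the ADMM in \cite{radmm,source}. There is a block $ij$, of weight $W_{ij}$, whenever $W_{ij}>0$. It is updated by agent $j$ over the link $j\to i$, and both endpoints store it. Given a penalty $\rho>0$, let
\begin{equation}\label{eq:admm}
\begin{gathered}
\bar z_i=\sum_jW_{ij}z_{ij},\qquad x_i=\prox_{f_i/\rho}(\bar z_i),\\
F_{ij}(z)=\tfrac14\,(2x_j-z_{ji}-z_{ij}).
\end{gathered}
\end{equation}
Proximal maps are nonexpansive, so Assumption~\ref{as:local} holds with
$$
(Pa)_{ij}=\tfrac12\sum_lW_{jl}a_{jl}+\tfrac14a_{ji}+\tfrac14a_{ij}.
$$
Indeed, the rows sum to one, and $\sum W_{ij}(Pa)_{ij}=\sum W_{ij}a_{ij}$. Both $F_{ij}$ and $(Pa)_{ij}$ involve only blocks stored by agent $j$.

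\textit{Linearized ADMM.} For regular costs and $\rho\ge\lmax$, a gradient can replace the proximal step. We give agent $i$ one more block, indexed by $i$, with state $v_i$ and weight $2$. We keep the formula for $F_{ij}$ and set
\begin{equation}\label{eq:linearized}
x_i=\tfrac12\big(\bar z_i+v_i-\nabla f_i(v_i)/\rho\big),\quad F_i=\tfrac14(x_i-v_i).
\end{equation}
Since $I-\nabla f_i/\rho$ is nonexpansive, Assumption~\ref{as:local} holds with
\begin{align*}
(Pa)_{ij}&=\tfrac14\Big(\sum_lW_{jl}a_{jl}+a_j+a_{ji}+a_{ij}\Big),\\
(Pa)_i&=\tfrac18\sum_lW_{il}a_{il}+\tfrac38a_i .
\end{align*}
Here $\sum_e\omega_e(Pa)_e=\sum W_{ij}a_{ij}+\sum a_i$.

The blocks $ii$ and $i$ are private and need no communication. Agent $i$ updates them whenever one fixed outgoing link fires, so they do not change $p$ or $\vartheta$.

\subsection{Local zooming}\label{subsec:zoom}
We use a quantizer of directions. It maps each $u\ne0$ to a unit vector $q(u)$ in a finite codebook, with
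\begin{equation}\label{eq:direction}
\ip{q(u)}{u}\ge|u|/2 .
\end{equation}
For $n=1$, $q$ is the sign. In general, take a maximal set of unit vectors at mutual distances at least $1$. Maximality gives \eqref{eq:direction}. The open balls of radius $1/2$ around these vectors and the origin are disjoint and lie in a ball of radius $3/2$, so there are at most $3^n-1$ vectors.

Each block has a level $\Delta_e>0$, stored wherever $z_e$ is stored. The sender also keeps a buffer $u_e$ with the part of the update that has not been transmitted yet; this is the error feedback of \cite{seide,stich}. The sender may only have an estimate $\hat F_e$ of $F_e(z)$, with error at most $\tau$. For exact computations, $\hat F_e=F_e(z)$ and $\tau=0$. The method is Algorithm~\ref{alg:main}. Blocks that fire together all read the states and levels from before the update.

\begin{algorithm}[!ht]
\caption{Local zooming}\label{alg:main}
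\begin{algorithmic}[1]
\Require Step-size $\alpha$, noise bound $\tau$, any states $z_{e,0}$ and levels $\Delta_{e,0}>0$, and buffers $u_{e,0}=0$.
\For{$k=0,1,\ldots$, each block $e$ that fires}
\Statex\hspace{\algorithmicindent}// sender
\State $q_e\gets q(u_e)$ if $|u_e|\ge2\Delta_e$, and $q_e\gets0$ otherwise
\State choose \textsc{out} if $q_e\ne0$ or
\begin{equation}\label{eq:test}
\sqrt\alpha\,(|\hat F_e|+2\tau)+\tfrac15(P\Delta)_e\ge\Delta_e,
\end{equation}
\Statex\hspace{\algorithmicindent}and choose \textsc{in} otherwise
\State transmit $q_e$ and the choice
\State $u_e\gets u_e-\Delta_eq_e+\alpha\hat F_e$
\Statex\hspace{\algorithmicindent}// sender and receiver
\State $z_e\gets z_e+\Delta_eq_e$
\State $\Delta_e\gets2\Delta_e$ if \textsc{out}, and $\Delta_e\gets\Delta_e/2$ if \textsc{in}
\EndFor
\end{algorithmic}
\end{algorithm}

A nonzero $q_e$ implies \textsc{out}. There are therefore at most $(3^n-1)+2\le4^n$ different packets, and $2n$ bits suffice.

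\begin{remark}[Fast encoding]
With $4n$ bits, no codebook search is needed. Round $\sqrt n\,u/|u|$ to the nearest integer vector $c$, and let $q(u)=c/|c|$. Then $c/\sqrt n$ is within $1/2$ of $u/|u|$, which gives \eqref{eq:direction}. Moreover $\sum_l|c_l|\le3n/2$, so signs and unary magnitudes take at most $7n/2$ bits.
\end{remark}

\subsection{The quantization error}
Let $\E_k$ denote expectation given the history up to the state at time $k$. We regard an estimate as drawn for every block, whether or not it fires.

\begin{assumption}[Noise]\label{as:noise}
We have $|\hat F_{e,k}-F_e(z_k)|\le\tau$ and $\E_k\hat F_{e,k}=F_e(z_k)$. The firings at time $k$ are independent of the history and of these estimates.
\end{assumption}

We write $\sigma^2=\tau^2\sum_e\omega_e$, and measure the effect of the initial levels by
$$
Q_0=\norm{\Delta_0}^2+\frac{\sum_e\omega_e(|F_e(z_0)|+\tau)^3}{\min_e\Delta_{e,0}} .
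$$
The next lemma is the core of the paper. It states that, in mean square, the buffers are of the order of $\sqrt\alpha$ times the field $F$ and the noise. It is proved in Appendix~\ref{app:gain}.

\begin{lemma}[Finite gain]\label{lem:gain}
Let Assumptions~\ref{as:links}--\ref{as:noise} hold, and let $\alpha\le(10^3\vartheta)^{-2}$. There are nonnegative functions $\Phi,H$ of the state $(z,u,\Delta)$ of Algorithm~\ref{alg:main} such that
\begin{equation}\label{eq:sandwich}
\norm u^2\le H,\qquad \norm u^2/\vartheta\le p\Phi\le5100H,
\end{equation}
$p\Phi_0\le1200\,Q_0$, and for all $k$
\begin{equation}\label{eq:gain}
\E_k\Phi_{k+1}\le\Phi_k-H_k+36000\,\alpha\big(\norm{F(z_k)}^2+9\sigma^2\big).
\end{equation}
\end{lemma}

\begin{remark}[Why a finite gain is possible]
Finite data rates are known to rule out finite-gain stabilization against arbitrary external disturbances \cite{martins}. Here the signals are generated by the network. They can grow abruptly on a single link, but a spatially smoothed envelope $M$ of them grows slowly. The proof measures how far the levels lag behind this envelope by $\sum_e\omega_eM_e^3/\Delta_e$. A link cannot observe $M_e$, and may zoom in when it should not. Test~\eqref{eq:test} ensures that such links account for only a fraction of this sum, up to a multiple of $\norm\Delta^2$.
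\end{remark}

\section{Convergence Analysis}\label{sec:convergence}
We start from a certificate for the unquantized iteration. Let $\Pi=\diag(p_e/p)$, which is the identity when the firing probabilities are equal.

\begin{assumption}[Certificate]\label{as:certificate}
There are $\Lambda\ge1$, $\theta\in[0,1]$, and a function $V\ge0$ with $\Lambda$-Lipschitz gradient, such that
$$
\ip{\nabla V(z)}{\Pi F(z)}\le-\theta V(z)-\norm{F(z)}^2\qquad\forall z .
$$
\end{assumption}

\smallskip
This holds with $\theta=0$ and $V=\frac12\norm{\Pi^{-1/2}(z-z^*)}^2$ whenever $F=(T-I)/\ell$, where $\ell\ge2$ and $T$ is nonexpansive with a fixed point $z^*$. It also holds for $F=-\nabla V$, with $V\ge0$ smooth and possibly nonconvex. The following result is proved in Appendix~\ref{app:general}.

\begin{theorem}[Convergence of Algorithm~\ref{alg:main}]\label{th:general}
Let Assumptions~\ref{as:links}--\ref{as:certificate} hold, let $\alpha\le(10^3\Lambda\vartheta)^{-2}$, and set $V_0=V(z_0)+Q_0$. Then, for all $k\ge1$,
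\begin{equation}\label{eq:sublinear}
\frac1k\sum_{t<k}\E\norm{F(z_t)}^2\le\frac{2V_0}{\alpha pk}+C\alpha\sigma^2 .
\end{equation}
If $\theta>0$, then also
\begin{equation}\label{eq:linear}
\E V(z_k)\le C\Big[\Big(1-\frac{\alpha p\theta}2\Big)^kV_0+\frac{\alpha\sigma^2}\theta\Big].
\end{equation}
The constant $C$ depends only on $\Lambda\vartheta$.
\end{theorem}

For the unquantized iteration \eqref{eq:ideal}, the descent lemma gives bounds of the same form, for $\alpha\le1/(\Lambda\vartheta)$ and with $V(z_0)$ in place of $V_0$. Quantization thus costs factors that depend only on $\Lambda\vartheta$, and the term $Q_0$. Notice that Algorithm~\ref{alg:main} does not use $\theta$.

We now turn to problem \eqref{eq:problem}. Let $\Z$ be the set of zeros of $F$, and let $R_0=\dist(z_0,\Z)^2+Q_0$. In stacked expressions, $x^*$ stands for $N$ copies of the solution. The remaining results of this section are proved in Appendix~\ref{app:admm}.

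\begin{theorem}[ADMM with two bits per coordinate]\label{th:admm}
Let Assumptions~\ref{as:network}--\ref{as:links} hold. Apply Algorithm~\ref{alg:main} to \eqref{eq:admm}, with exact proximal steps, any $\rho>0$, and $\alpha\le(2000\,\vartheta)^{-2}$.

(a) Almost surely, all the $x_{i,k}$ converge to a common solution of \eqref{eq:problem}. The subgradients $s_{i,k}=\rho(\bar z_{i,k}-x_{i,k})\in\partial f_i(x_{i,k})$ satisfy
$$
\sum_{k\ge0}\E\Big[\sum_{i,j}W_{ij}|x_{i,k}-x_{j,k}|^2+\frac{|\sum_is_{i,k}|^2}{\rho^2N}\Big]\le\frac{40R_0}{\alpha p}.
$$

(b) If the costs are regular, then
\begin{equation}\label{eq:admm-rate}
\E|x_k-x^*|^2\le C\,(1-\alpha p\theta/2)^kR_0,
\end{equation}
where $\theta=\frac18\min\{\lmin/\rho,\ \gamma\rho/\lmax,\ \gamma\}$ and $C$ depends only on $\vartheta$.

(c) If the costs are regular and $\vartheta=1$, then \eqref{eq:admm-rate} also holds with $\theta=\frac1{16}\min\{\lmin/\rho,\ \gamma\rho/\lmax\}$. In particular, for $\alpha=2000^{-2}$ and $\rho=\sqrt{\lmin\lmax/\gamma}$, the mean square error is at most $\epsilon$ after
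$$
O\Big(\frac1p\sqrt{\frac\kappa\gamma}\,\log\Big(2+\frac{R_0}\epsilon\Big)\Big)
$$
steps, where the implied constant is absolute.
\end{theorem}

\begin{remark}[What the agents need to know]\label{rem:knowledge}
Parts (a) and (b) require only an upper bound on $\vartheta$. With equal probabilities, a single numerical value of $\alpha$ works for all networks, costs, penalties and values of $p$. In (c), the constants of the problem enter only through the penalty, as they do without quantization. If each sender knows its $p_e$ and the minimum $p$, it can skip an attempt with probability $1-p/p_e$. This makes $\vartheta=1$, so that (c) applies.
\end{remark}

\begin{corollary}[Stochastic gradients]\label{cor:gradient}
Let Assumptions~\ref{as:network} and~\ref{as:links} hold, with regular costs and $\rho\ge\lmax$. Suppose the agents use conditionally unbiased gradients, independent of the current firings, with error at most $\tau_g$ almost surely. Apply Algorithm~\ref{alg:main} to \eqref{eq:linearized}, with $\tau=\tau_g/(4\rho)$ and $\alpha\le(2000\,\vartheta)^{-2}$. Then
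$$
\E|v_k-x^*|^2\le C\Big[\Big(1-\frac{\alpha p\theta}2\Big)^kR_0+\frac{\alpha N\tau_g^2}{\rho^2\theta}\Big],
$$
where $\theta=\frac1{56}\min\{\lmin/\rho,\gamma\}$ and $C$ depends only on $\vartheta$.
\end{corollary}

\begin{corollary}[Two-bit coordination]\label{cor:average}
Let Assumptions~\ref{as:network} and~\ref{as:links} hold with $\vartheta=1$. Suppose that agent $i$ holds $y_i\in[-1,1]$ and knows a common bound $\bar N\ge N$. Use the weights $W_{ij}=1/(2\max\{\deg i,\deg j\})$ on the edges, $f_i(x)=(x-y_i)^2/2$, $\rho=\bar N$, $z_0=0$, $\Delta_0=1$ and $\alpha=2000^{-2}$. Then, for $\epsilon\in(0,1)$, Algorithm~\ref{alg:main} applied to \eqref{eq:admm} computes the average with mean square error $\epsilon$ in $O(p^{-1}\bar N\log(N/\epsilon))$ steps, using two-bit packets.
\end{corollary}

\section{Comparison with Alternative Schemes}\label{sec:comparison}

\subsection{Zooming without the neighbors}
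In \cite{carli,source}, an agent sets its level by looking at its own signal. The analogous version of Algorithm~\ref{alg:main} drops the term $(P\Delta)_e/5$ from \eqref{eq:test}. The following example, proved in Appendix~\ref{app:slow}, shows that this term is needed.

\begin{proposition}[Exponential slowdown]\label{pr:slow}
Consider a path with $W_{i,i+1}=W_{11}=W_{NN}=1/2$, and let $n=p=\rho=1$. Let $f_1$ be the indicator function of $\{1\}$, and $f_i(x)=|x|$ for $i\ge2$, so that $x^*=1$. Apply Algorithm~\ref{alg:main} to \eqref{eq:admm}, with $z_0=0$, $\Delta_0=1$, $\tau=0$ and $\alpha=2000^{-2}$. Then $\max_i|x_{i,k}-1|\ge1/2$ for only $O(N^4)$ values of $k$. If the term $(P\Delta)_e/5$ is dropped, then $x_{N,k}=0$ for all $k<2^N-2$.
\end{proposition}

\subsection{Communication cost}
For regular costs, the closest finite-bit guarantees we know are those of Michelusi, Scutari and Lee \cite{michelusi}. They quantize a synchronous algorithm with contraction factor $\lambda$ using $O(n\log(1+\frac1{1-\lambda}))$ bits per iteration, with a schedule tuned to $\lambda$. For the mesh-network algorithms they consider, the best resulting total is
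$$
O\big(n\,(\kappa+\gamma^{-1})\log(\kappa+\gamma^{-1})\log(n/\epsilon)\big)
$$
bits broadcast by each agent. With exact gradients, bounded $\vartheta$ and $\rho=\lmax$, Corollary~\ref{cor:gradient} removes the factor $\log(\kappa+\gamma^{-1})$ from the traffic on each link, and needs neither a schedule nor synchrony. With proximal steps, Theorem~\ref{th:admm}(c) lowers the expected traffic to
$$
O\big(n\sqrt{\kappa/\gamma}\,\log(2+R_0/\epsilon)\big)
$$
bits per link. As in \cite{source}, our packets differ from one neighbor to another, so they are not broadcasts.

The order $\sqrt{\kappa/\gamma}\log(1/\epsilon)$ is the worst-case optimal number of rounds for black-box methods with real-valued messages \cite{scaman}. Square-root speed-ups of unquantized ADMM are known \cite{makhdoumi,franca}; the point of Theorem~\ref{th:admm}(c) is that the speed-up survives a fixed alphabet. Similarly, Corollary~\ref{cor:average} matches the order of the time that Olshevsky \cite{olshevsky} obtained with real-valued messages. The compressed method of \cite{toghani} reaches such a time with a compressor whose precision increases with $N$.

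These comparisons concern scaling only. Our constants are large and have not been optimized, and we make no claim about performance on problems of moderate size.

\section{Conclusions}\label{sec:conclusions}
We showed that a local zooming rule with two bits per coordinate preserves the certified rates of locally coupled asynchronous iterations, up to a factor that depends only on $\Lambda\vartheta$. With equal firing probabilities, this includes the accelerated rate of ADMM. The only coordination required is that a link does not let its level fall far below those around it. It remains open whether acknowledgments can be dispensed with, and whether the step-size can be chosen without a bound on $\vartheta$.

\appendices

\section{Proof of Lemma~\ref{lem:gain}}\label{app:gain}
We omit the index $k$, and mark values at time $k+1$ by a superscript $+$. Operations on arrays indexed by $\A$ are entrywise, except for multiplication by a matrix. By Jensen's inequality and Assumption~\ref{as:local},
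\begin{equation}\label{eq:jensen}
\sum_e\omega_e(Pa)_e^{\,j}\le\sum_e\omega_ea_e^{\,j},\qquad a\ge0,\quad j=2,3 .
\end{equation}
Let $b=\sqrt\alpha$, so that $b\vartheta\le10^{-3}$. Let $G=\sum_{t\ge0}(P/5)^t$, a nonnegative matrix that commutes with $P$. Define
\begin{gather*}
h_e=b(|F_e(z)|+\tau),\qquad \bar h_e=b(|F_e(z)|+3\tau),\\
m_e=\tfrac12|u_e|+h_e,\qquad M=Gm,\qquad \chi_e^2=M_e^3/\Delta_e ,
\end{gather*}
with $\chi\ge0$. Then $M=m+PM/5$, so $m\le M$ and $PM\le5M$. The first term in \eqref{eq:test} lies between $h_e$ and $\bar h_e$.

We condition on the history and on the estimates $\hat F$, and average over the firings only. This fixes $q_e$ and the set $\mathcal I$ of blocks that would choose \textsc{in} if they fired. We write $\norm a_p^2=\sum_e\omega_e|a_e|^2/p_e$ and $\dr X=\E X^+-X$.

\textit{Step 1: the buffers.} Let $J_e=\Delta_e|q_e|$. If $q_e\ne0$, then $|u_e|\ge2\Delta_e$, and \eqref{eq:direction} gives $|u_e-\Delta_eq_e|^2\le|u_e|^2-\Delta_e|u_e|+\Delta_e^2$. In all cases, therefore,
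\begin{equation}\label{eq:passive}
|u_e-\Delta_eq_e|^2\le|u_e|^2-J_e^2,\qquad J_e\le m_e .
\end{equation}
Since $\alpha|\hat F_e|\le bh_e$, a block that fires has
\begin{align*}
|u_e^+|^2&\le|u_e|^2-J_e^2+2b|u_e|h_e+b^2h_e^2\\
&\le|u_e|^2-J_e^2+\alpha|u_e|^2+2h_e^2 .
\end{align*}
Hence
\begin{equation}\label{eq:drift-u}
\dr\norm u_p^2\le-\norm J^2+\alpha\norm u^2+2\norm{\bar h}^2 .
\end{equation}

\textit{Step 2: the levels.} When $e$ fires, $\Delta_e^2$ changes by $-\frac34\Delta_e^2$ if $e\in\mathcal I$, and by $-\frac34\Delta_e^2+\frac{15}4\Delta_e^2$ otherwise. For $e\notin\mathcal I$, either $q_e\neq0$ or \eqref{eq:test} holds, so
$$
\Delta_e^2\le J_e^2+2\bar h_e^2+\tfrac2{25}(P\Delta)_e^2 .
$$
Summing and using \eqref{eq:jensen},
\begin{equation}\label{eq:drift-delta}
\dr\norm\Delta_p^2\le-\tfrac9{20}\norm\Delta^2+\tfrac{15}4\norm J^2+\tfrac{15}2\norm{\bar h}^2 .
\end{equation}

\textit{Step 3: the envelope grows slowly.} By \eqref{eq:passive}, $|u_e^+|\le|u_e|+b\xi_em_e$ and $|z_e^+-z_e|\le\xi_em_e$. Assumption~\ref{as:local} then gives $h^+\le h+bP(\xi m)$. Thus $M^+\le M+Y$, where
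$$
Y=b\,G\big(\tfrac12\xi m+P(\xi m)\big).
$$
Using $\xi_e\le1$, $\E\xi_e\le\vartheta p$ and $PM\le5M$, we get
$$
0\le Y\le6bM,\qquad \E Y\le6b\vartheta pM .
$$
Now $(M+Y)^3\le M^3+3(1+6b)^2M^2Y$ and $\Delta^+\ge\Delta/2$. Since $36(1+6b)^2\le40$,
\begin{equation}\label{eq:slow-growth}
\E(\chi_e^+)^2\le\E\big[M_e^3/\Delta_e^+\big]+40\,b\vartheta p\,\chi_e^2 .
\end{equation}

\textit{Step 4: the blocks that zoom in.} The function $\phi(s,t)=s^{3/2}t^{-1/2}$, with $\phi(0,0)=0$, is the perspective of a convex function. It is therefore positively homogeneous and subadditive. It is also nonincreasing in $t$.

Let $e\in\mathcal I$. Then $|u_e|/2<\Delta_e$ and $h_e+(P\Delta)_e/5<\Delta_e$, so $m_e+(P\Delta)_e/5<2\Delta_e$. It follows that
\begin{align*}
\chi_e&=\sqrt2\,\phi(M_e,2\Delta_e)\\
&\le\sqrt2\,\phi\big(m_e+\tfrac15(PM)_e,\ m_e+\tfrac15(P\Delta)_e\big)\\
&\le\sqrt2\,\big(m_e+\tfrac15(P\chi)_e\big).
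\end{align*}
As $m_e<2\Delta_e$, this yields
\begin{equation}\label{eq:lag}
\chi_e^2\le16\Delta_e^2+\tfrac4{25}(P\chi)_e^2,\qquad e\in\mathcal I .
\end{equation}
When $e$ fires, $M_e^3/\Delta_e^+-\chi_e^2$ equals $-\frac12\chi_e^2$ if $e\notin\mathcal I$, and $-\frac12\chi_e^2+\frac32\chi_e^2$ if $e\in\mathcal I$. Combining this with \eqref{eq:jensen}, \eqref{eq:slow-growth} and \eqref{eq:lag},
\begin{align}
\dr\norm\chi_p^2&\le\big(-\tfrac12+\tfrac6{25}+40b\vartheta\big)\norm\chi^2+24\norm\Delta^2\notag\\
&\le-\tfrac15\norm\chi^2+24\norm\Delta^2 .\label{eq:drift-chi}
\end{align}

\textit{Step 5: conclusion.} Define
\begin{align*}
\Phi&=20\norm\chi_p^2+1200\norm\Delta_p^2+4500\norm u_p^2,\\
H&=3\norm\chi^2+2\norm\Delta^2 .
\end{align*}
By the weighted AM--GM inequality,
$$
|u_e|^2\le4M_e^2=4(\chi_e^2)^{2/3}(\Delta_e^2)^{1/3}\le\tfrac83\chi_e^2+\tfrac43\Delta_e^2 .
$$
Thus $\norm u^2\le H$. The rest of \eqref{eq:sandwich} follows from $\norm a^2/\vartheta\le p\norm a_p^2\le\norm a^2$. When we add \eqref{eq:drift-u}, \eqref{eq:drift-delta} and \eqref{eq:drift-chi} with the weights in $\Phi$, the terms in $J$ cancel, and
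\begin{align*}
\dr\Phi&\le-4\norm\chi^2-60\norm\Delta^2+4500\alpha\norm u^2+18000\norm{\bar h}^2\\
&\le-H+18000\norm{\bar h}^2 .
\end{align*}
Since $\norm{\bar h}^2\le2\alpha(\norm{F(z)}^2+9\sigma^2)$, averaging over $\hat F$ gives \eqref{eq:gain}.

At time $0$ we have $m=h$, and \eqref{eq:jensen} with Minkowski's inequality gives $\sum\omega_eM_e^3\le(5/4)^3\sum\omega_eh_e^3$. Hence $p\Phi_0\le1200\,Q_0$. $\hfill\square$

\section{Proof of Theorem~\ref{th:general}}\label{app:general}
As is customary with error feedback \cite{stich}, we follow the virtual state $w=z+u$, which satisfies $w^+=w+\alpha\xi\hat F$. Write $F=F(z)$, $K=(\Lambda\vartheta)^2$ and $\mu=\alpha p\theta/2$, and note that $\alpha K\le10^{-6}$.

A nonnegative function with $\Lambda$-Lipschitz gradient satisfies $\norm{\nabla V}^2\le2\Lambda V$. By the descent lemma, therefore,
\begin{equation}\label{eq:shift}
V(a')\le2V(a)+\Lambda\norm{a'-a}^2\qquad\forall a,a' .
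\end{equation}
Assumption~\ref{as:certificate}, \eqref{eq:shift} and $\norm u^2\le H$ give
\begin{align*}
\ip{\nabla V(w)}{\Pi F}&\le-\theta V(z)-\norm F^2+\Lambda\vartheta\norm u\norm F\\
&\le-\tfrac\theta2V(w)-\tfrac34\norm F^2+\tfrac32KH .
\end{align*}
The increment $w^+-w$ has conditional mean $\alpha p\Pi F$, and conditional second moment at most $\alpha^2\vartheta p(\norm F^2+\sigma^2)$. Hence
\begin{align*}
\E_kV(w^+)\le{}&(1-\mu)V(w)+\alpha p\big[\tfrac32KH-\tfrac34\norm F^2\big]\\
&+\tfrac12\alpha^2pK(\norm F^2+\sigma^2).
\end{align*}
Let $\mathcal L=V(w)+2K\alpha p\Phi$, and add $2K\alpha p$ times \eqref{eq:gain}. By \eqref{eq:sandwich}, the resulting term in $H$ is
$$
-\tfrac12K\alpha pH\le-\tfrac p{20400}\,2K\alpha p\Phi\le-\mu\,2K\alpha p\Phi .
$$
The coefficient of $\alpha p\norm F^2$ is at most $-\frac34+72001\alpha K\le-\frac12$. We obtain
\begin{equation}\label{eq:master}
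\E_k\mathcal L_{k+1}\le(1-\mu)\mathcal L_k-\tfrac{\alpha p}2\norm{F(z_k)}^2+10^6K\alpha^2p\sigma^2 .
\end{equation}
Moreover $\mathcal L_0\le V(z_0)+2400K\alpha Q_0\le V_0$. Summing \eqref{eq:master} proves \eqref{eq:sublinear}.

Now let $\theta>0$, and set $A_k=(1-\mu)^kV_0+2\cdot10^6K\alpha\sigma^2/\theta$. Unrolling \eqref{eq:master} gives
$$
\E\mathcal L_k+\tfrac{\alpha p}2\sum_{t<k}(1-\mu)^{k-1-t}\,\E\norm{F(z_t)}^2\le A_k .
$$
Next, $\Phi-H\le(1-p/5100)\Phi$ and $p/5100\ge\mu$. Unrolling \eqref{eq:gain} and using the last display,
$$
p\,\E\Phi_k\le1200A_k+72000A_k+5100\cdot324000\,\alpha\sigma^2\le10^5A_k .
$$
By \eqref{eq:shift} and \eqref{eq:sandwich}, $V(z_k)\le2\mathcal L_k+\Lambda\vartheta p\Phi_k$, and \eqref{eq:linear} follows. $\hfill\square$

\section{Proofs of Theorem~\ref{th:admm} and Corollaries~\ref{cor:gradient} and~\ref{cor:average}}\label{app:admm}
\textit{Preliminaries.} Define $(Ux)_{ij}=x_i$ and $(Sz)_{ij}=z_{ji}$. Both maps are isometries, $S=S^*=S^{-1}$, $U^*z=\bar z$, and $U^*SU=W$ (acting blockwise). Let $z_{\rm s}=(z+Sz)/2$ and $z_{\rm a}=(z-Sz)/2$; these components are orthogonal. With $B=(U-SU)/2$ we have $B^*z=U^*z_{\rm a}$ and $B^*B=(I-W)/2$. Thus $\ker B$ is the consensus subspace, and $B^*B\succeq\gamma I$ on its orthogonal complement. The residual $r=4F(z)$ of \eqref{eq:admm} satisfies
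\begin{equation}\label{eq:residual}
r=2SUx-2z_{\rm s},\qquad r_{\rm a}=-2Bx .
\end{equation}
Let $s=\rho(\bar z-x)$. Then $\norm{r_{\rm a}}^2=\sum W_{ij}|x_i-x_j|^2$ and $\sum W_{ij}r_{ij}=-2\sum_is_i/\rho$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:kkt}
\sum_{i,j}W_{ij}|x_i-x_j|^2+\frac{|\sum_is_i|^2}{\rho^2N}\le\tfrac54\norm r^2=20\norm F^2 .
\end{equation}
In particular, every $z\in\Z$ yields a common solution of \eqref{eq:problem}. Conversely, take $s_i^*\in\partial f_i(x^*)$ with zero sum, and solve $B^*B\psi^*=s^*/\rho$. Then
\begin{equation}\label{eq:fixed}
Ux^*+B\psi^*\in\Z,\qquad \norm{B\psi^*}^2\le|s^*|^2/(\rho^2\gamma).
\end{equation}

Fix $z^*\in\Z$, with associated $x^*$ and $s^*$. Put $d=z-z^*$, $\delta=x-x^*$ and $g=(s-s^*)/\rho$, so that
\begin{equation}\label{eq:deviation}
U^*d=\delta+g,\qquad r=2SU\delta-2d_{\rm s}.
\end{equation}
Let $D=\norm d^2-\norm{d+r}^2$. Since $d+r=S(2U\delta-d)$, we have $D=4\ip\delta g$, which is nonnegative by monotonicity. Moreover
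\begin{equation}\label{eq:energy}
\ip dF=-\tfrac18(D+\norm r^2)\le-\norm F^2-\tfrac1{16}(D+\norm r^2).
\end{equation}

\textit{Part (a).} By \eqref{eq:energy}, Assumption~\ref{as:certificate} holds with $V=\frac12\norm{\Pi^{-1/2}d}^2$, $\Lambda=1$ and $\theta=0$. Choose $z^*$ nearest to $z_0$. Then \eqref{eq:sublinear} with $\sigma=0$ and \eqref{eq:kkt} give the stated bound.

Convergence follows by the quasi-Fej\'er argument of \cite{combettes}. By \eqref{eq:sublinear} and \eqref{eq:gain}, both $\sum\E\norm{F(z_k)}^2$ and $\sum\E H_k$ are finite. Thus $F(z_k)$, $u_k$ and $\Phi_k$ tend to zero almost surely. For each $z^*\in\Z$, \eqref{eq:master} shows that $\mathcal L_k$ is a nonnegative supermartingale, so $\norm{\Pi^{-1/2}(z_k-z^*)}$ converges almost surely. This holds simultaneously for a countable dense subset of $\Z$, and hence for all of $\Z$. The sequence $z_k$ is then bounded, and it has a cluster point, which lies in $\Z$ because $F$ is continuous. Taking this point as $z^*$ gives $z_k\to z^*$. By continuity, $x_k$ converges to a common solution.

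\textit{Part (b).} For regular costs, $x^*$ and $s^*$ are unique. By \eqref{eq:deviation}, $\Z=z^*+\mathcal K$, where $\mathcal K=\{d:\ d_{\rm s}=0,\ B^*d=0\}$. Let $\psi=(B^*B)^\dagger B^*d$, so that $B\psi$ is the projection of $d$ on the range of $B$. Then
$$
\zeta^2:=\dist(z,\Z)^2=\norm{d_{\rm s}}^2+\norm{B\psi}^2 .
$$
From \eqref{eq:deviation} and $U^*d=U^*d_{\rm s}+B^*B\psi$ we obtain
\begin{equation}\label{eq:identities}
\norm{d_{\rm s}}^2\le2|\delta|^2+\tfrac12\norm r^2,\quad U^*Sr=2B^*B\psi-2g .
\end{equation}
Since $\norm{B\psi}^2\le|B^*B\psi|^2/\gamma$ and $\gamma\le1$, these imply
\begin{equation}\label{eq:error-bound}
\zeta^2\le2|\delta|^2+(2|g|^2+\norm r^2)/\gamma .
\end{equation}
Let $l=\lmin/\rho$ and $L=\lmax/\rho$. Strong convexity and cocoercivity give
\begin{equation}\label{eq:regular}
|\delta|^2\le\ip\delta g/l,\qquad |g|^2\le L\ip\delta g .
\end{equation}
Hence $\zeta^2\le\Gamma(D+\norm r^2)$ with $1/\Gamma=\min\{l,\gamma/L,\gamma\}$. Note that $D$ does not depend on the choice of $z^*\in\Z$.

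Take $V(z)=\frac12\min_{z^*\in\Z}\norm{\Pi^{-1/2}(z-z^*)}^2$. Its gradient is $\Pi^{-1}(z-z^*)$ at the minimizing $z^*$. As $I\preceq\Pi\preceq\vartheta I$, the gradient is $1$-Lipschitz and $\zeta^2/\vartheta\le2V\le\zeta^2$. By \eqref{eq:energy}, Assumption~\ref{as:certificate} holds with $\Lambda=1$ and $\theta=1/(8\Gamma)$. Finally, the map $z\mapsto x$ is nonexpansive, so $|\delta|\le\zeta$, and \eqref{eq:linear} gives \eqref{eq:admm-rate}.

\textit{Part (c).} We add a cross term to the squared distance, as in hypocoercivity arguments \cite{dolbeault}. Let
$$
V=\tfrac12\zeta^2-\eta\ip\psi{U^*Sd},\qquad \eta=\tfrac16\min\{l,\gamma/L\}.
$$
Since $l\le L$, we have $\eta\le\sqrt\gamma/6\le1/6$. The map $U^*S$ vanishes on $\mathcal K$, so $|U^*Sd|\le\zeta$. Also $|\psi|\le\norm{B\psi}/\sqrt\gamma$. Thus $V$ is a quadratic form in $d$ with
$$
\tfrac13\zeta^2\le V\le\tfrac23\zeta^2\le\tfrac23\norm d^2,
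$$
and we may take $\Lambda=4/3$.

We differentiate $V$ in the direction $r$. By \eqref{eq:residual}, $r$ is orthogonal to $\mathcal K$, so the derivative of $\frac12\zeta^2$ is $\ip dr=-2\ip\delta g-\frac12\norm r^2$. The derivative of $\psi$ is $-2\delta_\perp$, where $\delta_\perp$ is the component of $\delta$ orthogonal to the consensus subspace. The derivative of $U^*Sd$ is $U^*Sr$, which is given by \eqref{eq:identities}. In addition,
$$
U^*Sd=U^*d-2B^*B\psi=\delta-g-U^*Sr .
$$
The derivative of $-\ip\psi{U^*Sd}$ is therefore
\begin{align*}
&2\ip{\delta_\perp}{\delta-g-U^*Sr}-2\norm{B\psi}^2+2\ip\psi g\\
&\quad\le4|\delta|^2+|g|^2+\norm r^2-\norm{B\psi}^2+|g|^2/\gamma\\
&\quad\le-\zeta^2+6|\delta|^2+2|g|^2/\gamma+\tfrac32\norm r^2,
\end{align*}
where the last step uses the bound on $\norm{d_{\rm s}}$ in \eqref{eq:identities}. By \eqref{eq:regular}, $\eta(6|\delta|^2+2|g|^2/\gamma)\le\frac43\ip\delta g$. Altogether,
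$$
\ip{\nabla V}r\le-\eta\zeta^2-\tfrac14\norm r^2 .
$$
Since $r=4F$ and $\Pi=I$, Assumption~\ref{as:certificate} holds with $\theta=3\eta/8=\frac1{16}\min\{l,\gamma/L\}$. We conclude by \eqref{eq:linear} and $|\delta|^2\le3V$. For the stated penalty, $l=\gamma/L=\sqrt{\gamma/\kappa}$. $\hfill\square$

\smallskip
\textit{Corollary~\ref{cor:gradient}.} The field is affine in the gradients, so Assumption~\ref{as:noise} holds with $\tau=\tau_g/(4\rho)$, and $\sigma^2=3N\tau^2$. The zeros of the field are those of \eqref{eq:admm}, together with $v=x^*$. Let
$$
\nu=v-x^*,\quad t=x-v,\quad g_i=(\nabla f_i(v_i)-\nabla f_i(x^*))/\rho .
$$
Then $\delta=\nu+t$. Write $4F=(r,t)$, so that $\norm{4F}^2=\norm r^2+2|t|^2$. By \eqref{eq:linearized}, the relations \eqref{eq:deviation}, and hence \eqref{eq:error-bound}, hold for the blocks $ij$ with $g+t$ in place of $g$. For the full state, the quantity $D$ becomes
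\begin{align*}
D&=4\ip\delta{g+t}+2|\nu|^2-2|\delta|^2\\
&=4\ip\nu g+2|g+t|^2-2|g|^2\ \ge\ 2\ip\nu g ,
\end{align*}
because $\rho\ge\lmax$ gives $|g|^2\le\ip\nu g$. Using also $l|\nu|^2\le\ip\nu g$, the squared distance to the zeros is
\begin{align*}
\zeta^2+2|\nu|^2&\le6|\nu|^2+4\big(|g|^2+\norm{4F}^2\big)/\gamma\\
&\le(3/l+4/\gamma)\big(D+\norm{4F}^2\big).
\end{align*}
Inequality \eqref{eq:energy} holds for the full state, with $\norm{4F}$ in place of $\norm r$. The argument of part (b) thus applies with $\Gamma=7/\min\{l,\gamma\}$. $\hfill\square$

\smallskip
\textit{Corollary~\ref{cor:average}.} For these lazy Metropolis weights, $\lambda_2(W)\le1-1/(71N^2)$ on every connected graph \cite{olshevsky}. Hence $\gamma\ge1/(142\bar N^2)$, and Theorem~\ref{th:admm}(c) holds with $\theta\ge1/(16\cdot142\,\bar N)$. By \eqref{eq:fixed}, $\dist(0,\Z)^2=O(N)$. Also $Q_0=O(N)$, and the claim follows. $\hfill\square$

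\section{Proof of Proposition~\ref{pr:slow}}\label{app:slow}
A zero of $F$ is given by $z_{11}=z_{NN}=1$ and, for $i\ge2$,
$$
z_{i,i-1}=1+2(N-i+1),\quad z_{i-1,i}=1-2(N-i+1).
$$
Thus $R_0=O(N^3)$. We always have $x_1=1$, so $\max_i|x_i-1|\ge1/2$ implies $\sum W_{ij}|x_i-x_j|^2\ge1/(4N)$. The trajectory is deterministic, and the first claim follows from Theorem~\ref{th:admm}(a).

Now drop the term $(P\Delta)_e/5$. Let $t_i$ be the first time at which $x_i\ne0$, so that $t_1=0$. By induction on $k\le t_i$, every block whose two indices are at least $i$ has zero state, zero buffer and level $2^{-k}$ at time $k$. Indeed, for $k<t_i$ this property implies $x_j=0$ for all $j\ge i$. The field then vanishes on these blocks, and they choose \textsc{in}.

Suppose that $i<N$ and $t_i$ is finite. Then $t_{i+1}>t_i$, and at time $t_i$ the block $(i+1,i)$ has state $0$ and level $2^{-t_i}$. At each step it moves by at most its level, and the level at most doubles. Its state at time $k\ge t_i$ is therefore smaller than $2^{k-2t_i}$ in absolute value. The other block in $\bar z_{i+1}$ is zero up to time $t_{i+1}$, and $x_{i+1}\ne0$ requires $|\bar z_{i+1}|>1$. Hence $2^{t_{i+1}-2t_i}>2$, that is, $t_{i+1}\ge2t_i+2$. If $t_i$ is infinite, then so is $t_{i+1}$. In all cases $t_N\ge2^N-2$. $\hfill\square$

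\begin{thebibliography}{99}

\bibitem{jayant} N.~S. Jayant, ``Adaptive delta modulation with a one-bit memory,'' \emph{Bell Syst. Tech. J.}, vol.~49, 1970.

\bibitem{brockett} R.~W. Brockett and D.~Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~45, 2000.

\bibitem{li} T.~Li, M.~Fu, L.~Xie, and J.-F. Zhang, ``Distributed consensus with limited communication data rate,'' \emph{IEEE Trans. Autom. Control}, vol.~56, 2011.

\bibitem{magnusson} S.~Magn\'usson, H.~Shokri-Ghadikolaei, and N.~Li, ``On maintaining linear convergence of distributed learning and optimization under limited communication,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020.

\bibitem{michelusi} N.~Michelusi, G.~Scutari, and C.-S. Lee, ``Finite-bit quantization for distributed algorithms with linear convergence,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022; arXiv:2107.11304.

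\bibitem{yao} S.~Yao, S.~Xie, and T.~Li, ``Online distributed optimization with limited communication data rate, Part I: Two-parameter asymptotic zero-error encoding and decoding,'' arXiv:2612.40233.

\bibitem{rikos} A.~I. Rikos, W.~Jiang, T.~Charalambous, and K.~H. Johansson, ``Distributed optimization via gradient descent with event-triggered zooming over quantized communication,'' in \emph{Proc. IEEE CDC}, 2023.

\bibitem{framing} ``Average consensus with dynamic quantization framing and finite-time termination over limited-bandwidth directed networks,'' arXiv:2512.24700.

\bibitem{koloskova} A.~Koloskova, S.~U. Stich, and M.~Jaggi, ``Decentralized stochastic optimization and gossip algorithms with compressed communication,'' in \emph{Proc. ICML}, 2019.

\bibitem{kovalev} D.~Kovalev, A.~Koloskova, M.~Jaggi, P.~Richt\'arik, and S.~U. Stich, ``A linearly convergent algorithm for decentralized optimization: Sending less bits for free!'' in \emph{Proc. AISTATS}, 2021.

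\bibitem{source} N.~Bastianello, A.~I. Rikos, and K.~H. Johansson, ``Asynchronous distributed learning with quantized finite-time coordination,'' arXiv:2408.17156, 2024.

\bibitem{radmm} N.~Bastianello, R.~Carli, L.~Schenato, and M.~Todescato, ``Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021.

\bibitem{carli} R.~Carli, F.~Bullo, and S.~Zampieri, ``Quantized average consensus via dynamic coding/decoding schemes,'' \emph{Int. J. Robust Nonlinear Control}, vol.~20, 2010.

\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.

\bibitem{seide} F.~Seide, H.~Fu, J.~Droppo, G.~Li, and D.~Yu, ``1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs,'' in \emph{Proc. Interspeech}, 2014.

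\bibitem{stich} S.~U. Stich, J.-B. Cordonnier, and M.~Jaggi, ``Sparsified SGD with memory,'' in \emph{Proc. NeurIPS}, 2018.

\bibitem{martins} N.~C. Martins, ``Finite gain $l_p$ stabilization requires analog control,'' \emph{Syst. Control Lett.}, vol.~55, 2006.

\bibitem{makhdoumi} A.~Makhdoumi and A.~Ozdaglar, ``Convergence rate of distributed ADMM over networks,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.

\bibitem{franca} G.~Fran\c{c}a and J.~Bento, ``Distributed optimization, averaging via ADMM, and network topology,'' \emph{Proc. IEEE}, vol.~108, 2020.

\bibitem{olshevsky} A.~Olshevsky, ``Linear time average consensus and distributed optimization on fixed graphs,'' \emph{SIAM J. Control Optim.}, vol.~55, 2017; arXiv:1411.4186.

\bibitem{toghani} M.~T. Toghani and C.~A. Uribe, ``Scalable average consensus with compressed communications,'' in \emph{Proc. ACC}, 2022.

\bibitem{combettes} P.~L. Combettes and J.-C. Pesquet, ``Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping,'' \emph{SIAM J. Optim.}, vol.~25, 2015.

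\bibitem{dolbeault} J.~Dolbeault, C.~Mouhot, and C.~Schmeiser, ``Hypocoercivity for linear kinetic equations conserving mass,'' \emph{Trans. Amer. Math. Soc.}, vol.~367, 2015.

\end{thebibliography}

\end{document}
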